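\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true, urlcolor=blue, linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\title[Shared priors across languages]{Shared Priors across Languages:\\ Repeated Trials and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When do pairwise compatible agents have a shared prior, if each describes the world with her own $\sigma$-algebra? We study this question of Biesel, McSwiggen, Theodosopoulos and Titelbaum for countably generated $\sigma$-algebras on a standard Borel space. Suppose that each agent can express the nonempty overlaps of her evidence with that of the others, and gives them positive probability. We find a necessary and sufficient condition for pairwise compatibility to guarantee a shared prior in any number of repeated trials. The condition is cohomological and involves every positive degree. With $m$ agents, any failure appears within $m$ trials, and this is sharp for $m\ge3$. We also determine when it suffices to test groups of $k$ agents. For a single trial and unrestricted overlaps we prove a universality theorem: the obstruction classes of positive credences on a finite space can form any semialgebraic set over $\mathbb Q$ that contains the trivial class. Deciding whether pairwise compatibility suffices in that setting is complete for the universal theory of the reals.
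\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}

Suppose that any two members of a community can explain their differences of opinion by differences in what they have learned and in what they are able to say. Can the whole community do the same?

We model each agent $i$ in a finite set $I$ by her \emph{evidence} $A_i$, a subset of a state space $\Omega$; her \emph{language} $\Sigma_i$, a $\sigma$-algebra on $A_i$; and her \emph{credence function} $P_i$, a probability measure on $\Sigma_i$. An \emph{ur-prior} is a probability measure that yields each $P_i$ when it is conditioned on $A_i$ and restricted to $\Sigma_i$. The \emph{pairwise test} checks that every two agents have an ur-prior.

Biesel, McSwiggen, Theodosopoulos and Titelbaum \cite{BMTT} studied agents with a common language. They identified the obstruction to passing from pairs to the whole group as the first cohomology of the \emph{overlap complex} $\X$, which records the groups whose evidence overlaps. Their first open problem asks what happens when the languages differ and can be translated only in part.

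For a single experiment the answer can depend on delicate accidents. Even if all the evidence sets are equal, the problem includes the recognition of perfect graphs (Example \ref{ex:perfect}). Our main result is that these accidents disappear once the agents form opinions about several trials of the experiment, with no assumption of independence between trials. What remains is topological. Call a difference between two states \emph{elementary} if it cannot be split into two changes that are possible separately and are noticed by disjoint sets of agents. The \emph{vocabulary} $\V_J$ of a group $J$ lists, for each elementary difference, the members of $J$ who notice it. The following statement is made precise in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:intro}
Consider $m$ agents with countably generated languages on a standard Borel space. Assume that $A_i\cap A_j\in\Sigma_i$ for all $i,j$, and consider credences that are positive on all nonempty overlaps. The following are equivalent:
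\begin{itemize}
\item For every number of trials, the pairwise test guarantees an ur-prior.
\item For $m$ trials, the pairwise test guarantees an ur-prior.
\item $H^1(\X,\R)=0$, and for every closed face $J$ of $\X$, every complex generated by members of $\V_J$ has vanishing cohomology in all positive degrees.
\end{itemize}
\end{theorem}

Here a face is \emph{closed} if adding any further agent would shrink its common evidence. The theorem has three features that we wish to point out.

First, it applies to each fixed system of languages, and it assumes no product structure or logical independence among them. The criterion of \cite{BMTT} and Vorob'ev's criterion for marginal distributions \cite{Vorobev} are two special cases (Example \ref{ex:classical}).

Second, higher cohomology, which plays no part when there is a common language, is now indispensable. Each positive degree is the only source of obstruction in some example. The number $m$ of trials is also optimal for every $m\ge3$.

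Third, the method goes beyond pairs. Under the same hypotheses, Theorem \ref{thm:k} determines for every $k$ when it is enough to test groups of $k$ agents. For finite state spaces, Corollary \ref{cor:intersection} treats the weaker test proposed in \cite{BMTT}, in which two agents compare only the events that both can express.

One might hope for a similar criterion with a single trial and no hypothesis on overlaps. Our last result, stated in full as Theorem \ref{thm:universal}, shows how differently that problem behaves. With a common language every cohomology class is the obstruction of some pairwise compatible credences. With different languages almost any set of classes can occur.

\begin{theorem}\label{thm:intro2}
Every semialgebraic subset of $\R_{>0}^d$ that is defined over $\mathbb Q$ and contains $(1,\dots,1)$ is the set of multiplicative obstruction classes of the pairwise compatible positive credences for some finite system of languages. Deciding whether the pairwise test guarantees an ur-prior for positive credences, on a given finite system and for one trial, is $\forall\R$-complete.
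\end{theorem}

Section \ref{sec:defs} gives definitions and examples, and Section \ref{sec:trees} contains the combinatorial topology that we need. Theorem \ref{thm:intro} is proved in Section \ref{sec:main}, its version for larger groups in Section \ref{sec:k}, and Theorem \ref{thm:intro2} in Section \ref{sec:universal}. Section \ref{sec:future} describes the cases that remain open.

\subsection{Background and related literature}

The closest work is \cite{BMTT}. We use its cocycle of probability ratios, and adapt its realization of cocycles by point masses, in Proposition \ref{prop:reduction}. For a common language on a finite space, Morton \cite{Morton} found the algebraic relations among conditional probabilities. Emerson \cite{Emerson} has recently used first homology to count nonlocal compatibility constraints and has studied the complexity of compatibility for succinctly encoded conditionals. Our complexity result concerns the validity of a test over all credences, on a system that is listed explicitly.

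When all the evidence sets equal $\Omega$, an ur-prior is a common extension of measures given on several $\sigma$-algebras. B\'erard and Juillet \cite{BJ} give general criteria for a particular family of measures to have an extension, and discuss the history of that problem. For languages generated by coordinates of a product space, Vorob'ev \cite{Vorobev} showed that pairwise consistency suffices exactly when the sets of coordinates can be arranged in a junction tree; see also Kellerer \cite{Kellerer}. The analogue for databases is due to Beeri, Fagin, Maier and Yannakakis \cite{BFMY}, and Atserias and Kolaitis \cite{AK} unified the two results. Trees also appear in the work of Fill and Machida \cite{FM} on couplings subject to order constraints. Our notion of an elementary difference locates a coordinate system inside the powers of an arbitrary system of languages, so that the classical counterexamples can be transferred to it.

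The width used in Section \ref{sec:k} is modeled on the degree of cyclicity of a database scheme \cite{Gyssens}. The parity argument there goes back to Tseitin \cite{Tseitin}, and was used for consistency problems in \cite{AK}. Theorem \ref{thm:intro2} is in the tradition of Mn\"ev's universality theorem \cite{Mnev} and of the realization of arbitrary varieties as cohomology jump loci \cite{Wang}, although its proof uses neither result.

\section{Definitions and examples}\label{sec:defs}

\begin{definition}[Frame]
A \emph{frame} $\F$ consists of a standard Borel space $\Omega$, a set $I$ of $m$ agents, nonempty Borel sets $A_i\subseteq\Omega$, and Borel maps $x_i:A_i\to Y_i$ into standard Borel spaces. The \emph{language} $\Sigma_i$ is the $\sigma$-algebra on $A_i$ generated by $x_i$. A \emph{profile} is a family of probability measures $P_i$ on $(A_i,\Sigma_i)$. The frame is \emph{finite} if $\Omega$ is finite.
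\end{definition}

Every countably generated $\sigma$-algebra of Borel subsets of $A_i$ arises in this way. We think of $x_i(\omega)$ as agent $i$'s description of the state $\omega$.

\begin{definition}[Ur-priors and tests]
A group $G\subseteq I$ is \emph{compatible} if there are a finite Borel measure $P$ on $\Omega$ and constants $\lambda_i>0$ such that
\[P(B)=\lambda_iP_i(B)\qquad(i\in G,\ B\in\Sigma_i).\]
We call $P$ an \emph{ur-prior} for $G$; it can always be normalized. A profile passes the \emph{$k$-test} if every group of at most $k$ agents is compatible. The $2$-test is the \emph{pairwise test}. A profile passes the weaker \emph{intersection test} if, for all $i,j$, the measure $P_i$ is a positive multiple of $P_j$ on $\Sigma_i\cap\Sigma_j$.
\end{definition}

We use two standard facts about standard Borel spaces. The first is \emph{lifting}: a probability measure concentrated on the image of a Borel map is the pushforward of a Borel probability measure. This follows from Jankov--von Neumann uniformization and the universal measurability of analytic sets \cite[18.1, 21.10]{Kechris}. In particular, it makes no difference whether an ur-prior is defined on all Borel sets or only on the $\sigma$-algebra generated by the languages. Thus the pairwise test and the intersection test correspond to the two proposals in \cite[Section 5]{BMTT}. The second fact is \emph{gluing}: laws on $Y\times Y'$ and $Y'\times Y''$ with the same marginal on $Y'$ are marginals of a law on $Y\times Y'\times Y''$.

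\begin{definition}[Overlaps]
Write $A_J=\bigcap_{j\in J}A_j$. The \emph{overlap complex} $\X$ consists of the nonempty $J\subseteq I$ with $A_J\ne\emptyset$. A face $J$ is \emph{closed} if $A_J\not\subseteq A_i$ for every $i\notin J$. The frame has \emph{expressible overlaps} if $A_i\cap A_j\in\Sigma_i$ for all $i,j$. In that case a profile is \emph{full} if $P_j(A_J)>0$ whenever $j\in J\in\X$, and a test is \emph{valid} on the frame if every full profile that passes it has an ur-prior for $I$.
\end{definition}

Expressibility is exactly what is needed for the numbers $P_j(A_J)$, from which \cite{BMTT} builds its complex, to be defined. Fullness says that their complex is $\X$. Both conditions are automatic when all the $A_i$ equal $\Omega$. For full profiles with a common language, our pairwise test is that of \cite{BMTT}.\footnote{The definition in \cite{BMTT} also accepts two agents of whom exactly one gives their overlap probability zero. Such a pair has no ur-prior, and our definition rejects it.}

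\begin{definition}[Repeated trials]
For $1\le n\le\infty$, the frame $\F^n$ has state space $\Omega^n$, evidence sets $A_i^n$, and the maps obtained by applying $x_i$ in each coordinate.
\end{definition}

Thus an agent entertains the sequences of outcomes that she considers possible, and describes each term in her own language. Her credences about these sequences are arbitrary. Passing to $\F^n$ preserves the overlap complex, its closed faces, and the expressibility of overlaps.

For $J\in\X$, the joint descriptions available to the group $J$ form the relation
\[R_J=\{(x_i(\omega))_{i\in J}:\omega\in A_J\}\subseteq\prod_{i\in J}Y_i.\]
We write $R_J[G]$ for its projection to the coordinates in $G\subseteq J$, and abbreviate $R_J[\{i,j\}]$ to $R_J[ij]$.

\begin{definition}[Vocabulary]
For $a,b\in R_J$ let $D(a,b)=\{i\in J:a_i\ne b_i\}$. For $S\subseteq D(a,b)$, the \emph{$S$-hybrid} of $(a,b)$ is the tuple equal to $b$ on $S$ and to $a$ elsewhere. A pair $a\ne b$ is \emph{elementary} if $D(a,b)$ has no partition into two nonempty sets whose hybrids both lie in $R_J$. The \emph{vocabulary} of $J$ is
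\[\V_J=\{D(a,b):(a,b)\text{ is elementary}\}.\]
For $\W\subseteq\V_J$, let $\langle\W\rangle$ be the simplicial complex of nonempty subsets of members of $\W$.
\end{definition}

\begin{definition}[Gluing tree]
A \emph{gluing tree} for $J$ is a tree $T$ with vertex set $J$ such that a tuple $y\in\prod_{i\in J}R_J[i]$ belongs to $R_J$ whenever $(y_i,y_j)\in R_J[ij]$ for every edge $ij$ of $T$.
\end{definition}

The examples below anticipate Theorem \ref{thm:main} and Lemma \ref{lem:hypertree}. By that lemma, the cohomological condition on $\V_J$ holds exactly when there is a tree on $J$ in which every member of $\V_J$ is connected.

\begin{example}\label{ex:classical}
If each $\Sigma_i$ consists of all Borel subsets of $A_i$, then every difference is noticed by everyone, so $\V_J\subseteq\{J\}$. Only the condition $H^1(\X,\R)=0$ of \cite{BMTT} remains.

At the other extreme, let every $A_i$ be the same finite product of spaces with at least two points, and let coordinate $v$ be seen by the agents in a nonempty set $I_v$. Then $\X$ is a simplex, $I$ is its only closed face, and $\V_I$ consists of the unions of connected families of sets $I_v$. The condition asks for a tree on $I$ in which every $I_v$ is connected. This is Vorob'ev's criterion.
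\end{example}

\begin{example}\label{ex:perfect}
Let $\Omega$ be the collection of independent sets of a finite graph. Take one agent for each maximal clique $C$, with $A_C=\Omega$ and $x_C(\omega)=\omega\cap C$. A pairwise compatible profile gives each vertex a probability of belonging to $\omega$, with total at most $1$ on each clique. These inequalities describe the convex hull of the independent sets exactly when the graph is perfect \cite{Chvatal}. The union of two cliques induces a perfect graph, so every nonnegative vector satisfying the inequalities gives a pairwise compatible profile. Hence the pairwise test is valid for one trial exactly when the graph is \emph{perfect}.

For each vertex $v$, the states $\emptyset$ and $\{v\}$ give an elementary pair, noticed by the cliques containing $v$. A tree in which all these sets are connected is a clique tree, and any clique tree is a gluing tree. Hence the test is valid for all numbers of trials exactly when the graph is \emph{chordal}.
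\end{example}

\begin{example}\label{ex:hats}
Each of $m\ge3$ agents wears a black or white hat and can describe every hat except her own. The vocabulary consists of $I$ and the sets $I\setminus\{i\}$. The $m$ sets $I\setminus\{i\}$ generate a sphere of dimension $m-2$, and every other nonempty subfamily generates a cone. The only obstruction therefore lies in degree $m-2$.
\end{example}

\begin{example}\label{ex:sharp}
Let $I=\mathbb Z/m$ with $m\ge3$, and let $A_i=\Omega=I\times\{0,1\}$. In state $(t,b)$ everyone sees $t$, while only agents $t$ and $t+1$ see $b$. The vocabulary contains the edges $\{t,t+1\}$ of a cycle, so the pairwise test is invalid for $m$ trials. It is valid for every $n<m$. Indeed, pairwise compatible agents agree on the law of $(t_1,\dots,t_n)$. Each such string omits some value $t$. Conditionally on the string, we may delete the edge $\{t,t+1\}$ and glue the credences along the remaining path.
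\end{example}

\section{Trees and simplicial cohomology}\label{sec:trees}

Cohomology has real coefficients unless stated otherwise, and $\delta f(i,j)=f(j)-f(i)$. The \emph{nerve} of sets $D_1,\dots,D_r$ is the complex of nonempty $S\subseteq\{1,\dots,r\}$ with $\bigcap_{t\in S}D_t\ne\emptyset$. We use two classical results.

The \emph{nerve theorem} \cite[Theorem 10.6]{Bjorner} says that a complex covered by finitely many subcomplexes, all of whose nonempty intersections are contractible, is homotopy equivalent to the nerve of the cover.

The theorem of Duchet, Flament and Slater \cite[Chapter 5]{Berge} concerns a family of nonempty subsets of a finite set $J$. There is a tree on $J$ in which all its members are connected if and only if two conditions hold: every pairwise intersecting subfamily has a common point, and the intersection graph has no induced cycle of length at least four.

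\begin{lemma}\label{lem:hypertree}
For a family $\V$ of nonempty subsets of $J$, exactly one of the following holds.
\begin{enumerate}
\item There is a tree on $J$ in which every member of $\V$ is connected.
\item There are $D_1,\dots,D_r\in\V$, with $3\le r\le|J|$, whose nerve is a cycle of length $r\ge4$ or the boundary of an $(r-1)$-simplex.
\end{enumerate}
The first holds if and only if $H^q(\langle\W\rangle)=0$ for all $q\ge1$ and all $\W\subseteq\V$.
\end{lemma}

\begin{proof}
If (1) fails, take either an induced cycle of length at least four, or a minimal pairwise intersecting subfamily without a common point. Its nerve is as in (2) and has $r$ maximal faces. Each maximal face equals $\{t:i\in D_t\}$ for some $i\in J$, so $r\le|J|$.

By the nerve theorem, $\langle\W\rangle$ is homotopy equivalent to the nerve of $\W$. In case (2), one such nerve is a sphere of positive dimension. In case (1), a second application shows that the nerve of any $\W$ is homotopy equivalent to the union of the corresponding subtrees, which is a forest.
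\end{proof}

The next lemma shows that the vocabulary, although it is a finite object, retains enough information about the possibly infinite relation $R_J$.

\begin{lemma}\label{lem:tree}
If every member of $\V_J$ is connected in a tree $T$ on $J$, then $T$ is a gluing tree.
\end{lemma}

\begin{proof}
Write $R=R_J$. Fix a vertex $i$ and a component $G_2$ of $T-i$, and let $G_1=J\setminus(G_2\cup\{i\})$. For $a,b\in R$ with $a_i=b_i$, let $a*b$ be the tuple equal to $a$ on $G_1\cup\{i\}$ and to $b$ on $G_2$. We prove that $a*b\in R$ by induction on the size of $D=D(a,b)$.

If $D$ misses $G_1$ or $G_2$, then $a*b$ is $b$ or $a$. Otherwise $D$ is disconnected in $T$, because $i\notin D$. The pair is then not elementary, so $D$ has a partition into nonempty sets $S,S'$ whose hybrids $c,c'$ lie in $R$. We have $D(a,c)=S$ and $D(c,b)=S'$, so $a*c$ and $c*b$ lie in $R$ by induction. Moreover,
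\[a*b=(a*c)*(c*b),\qquad D(a*c,\,c*b)=(S\cap G_1)\cup(S'\cap G_2).\]
If the last set is smaller than $D$, induction applies once more. If it equals $D$, then $S\subseteq G_1$ and $S'\subseteq G_2$, so $a*b=c'\in R$.

Now let $y\in\prod_iR[i]$ satisfy the condition on every edge of $T$. We show that $y|_U\in R[U]$ for every subtree $U$, adding one vertex at a time. Suppose that $a\in R$ extends $y|_U$, and that $ij$ is an edge with $i\in U$ and $j\notin U$. Choose $b\in R$ extending $(y_i,y_j)$, and take $G_2$ to be the component of $T-i$ containing $j$. Then $a*b\in R$ extends $y|_{U\cup\{j\}}$.
\end{proof}

\section{Cohomology and ur-priors for repeated trials}\label{sec:main}

In this section and the next, $\F$ is a frame with expressible overlaps and $k\ge2$. We begin with an auxiliary result that separates the effect of the evidence from that of the languages.

Say that $\X$ satisfies $(H_k)$ if a $1$-cocycle is a coboundary whenever its restriction to every induced subcomplex with at most $k$ vertices is a coboundary. Every cocycle on an edge is a coboundary, so $(H_2)$ means $H^1(\X)=0$.

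Fix $J\in\X$ and $G\subseteq J$. A \emph{coupling} of probability measures $\mu_i$ on $Y_i^n$, for $i\in G$, is a law concentrated on $R_J[G]^n$ with marginals $\mu_i$. It lifts to a probability measure on $A_J^n$. A \emph{$k$-counterexample on $G$ with $r$ trials}, where $r$ is finite, is a family of finitely supported laws $\mu_i$ on $R_J[i]^r$, for $i\in G$, that has no coupling although every subfamily of at most $k$ members has one.

\begin{proposition}\label{prop:reduction}
Let $1\le n\le\infty$.
\begin{enumerate}
\item Suppose that $(H_k)$ holds. Suppose also that, for each closed face $J$, a family of laws on the spaces $Y_i^n$, $i\in J$, has a coupling whenever all its subfamilies of at most $k$ members do. Then the $k$-test is valid on $\F^n$.
\item If $(H_k)$ fails, then the $k$-test is invalid on $\F^n$.
\item If a closed face $J$ carries a $k$-counterexample with $r$ trials and $n\ge r+m-|J|$, then the $k$-test is invalid on $\F^n$.
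\end{enumerate}
\end{proposition}

\begin{proof}
For $J\in\X$, define the \emph{stratum} $Z_J=A_J^n\setminus\bigcup_{i\notin J}A_i^n$. It belongs to the language of every member of $J$, and it is empty unless $J$ is closed. The strata with $i\in J$ partition $A_i^n$.

(1) Let $(P_i)$ be a full profile on $\F^n$ that passes the $k$-test. Following \cite{BMTT}, define on the edges of $\X$
\[g(i,j)=\log\frac{P_i(A_{ij}^n)}{P_j(A_{ij}^n)}.\]
The profile passes the intersection test, so $P_i(B)=e^{g(i,j)}P_j(B)$ for each event $B$ in both languages. Taking $B$ to be a triple overlap shows that $g$ is a cocycle. If a group has an ur-prior with constants $\lambda_i$, then $g=\delta\log\lambda$ on that group. By $(H_k)$, there are therefore constants $\lambda_i>0$ with $g=\delta\log\lambda$ on all of $\X$. It follows that
\[w_J=\lambda_iP_i(Z_J)\]
does not depend on $i\in J$.

Suppose that $w_J>0$, so that $J$ is closed. For $i\in J$, let $\mu_i$ be the law of agent $i$'s description under $P_i(\,\cdot\mid Z_J)$. Any $k$ or fewer of these laws have a coupling, obtained by conditioning an ur-prior on $Z_J$. By hypothesis and lifting, there is a probability measure $Q_J$ on $A_J^n$ that agrees with $P_i(\,\cdot\mid Z_J)$ on the language of each $i\in J$. In particular $Q_J(Z_J)=1$. Put $P=\sum_{w_J>0}w_JQ_J$. For $B$ in the language of $i$,
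\[P(B)=\sum_{J\ni i}\lambda_iP_i(B\cap Z_J)=\lambda_iP_i(B).\]

(2) Let $g$ be a cocycle witnessing the failure of $(H_k)$. For each nonempty stratum $Z_K$, choose a point $\omega_K\in Z_K$ and a function $f_K:K\to\R$ with $g=\delta f_K$ on the simplex $K$. Write $[\omega]$ for a unit point mass, and let $P_i$ be the normalization of
\[M_i=\sum_{K\ni i}e^{-f_K(i)}[\omega_K].\]
This profile is full, because every nonempty overlap contains a nonempty stratum. If $|G|\le k$, then $g=\delta h$ on $G$ for some $h$, and $h-f_K$ is constant on $G\cap K$. The measures $e^{h(i)}M_i$, for $i\in G$, are thus the restrictions of one measure to the sets $A_i^n$, so $G$ is compatible. Since $M_i(A_{ij}^n)/M_j(A_{ij}^n)=e^{g(i,j)}$, an ur-prior for $I$ would make $g$ a coboundary.

(3) Let $(\mu_i)_{i\in J}$ be the counterexample. As $J$ is closed and $n-r\ge m-|J|$, there is a string $c\in A_J^{n-r}$ that has an entry outside $A_i$ for each $i\notin J$. Then $A_J^r\times\{c\}\subseteq Z_J$. For $i\in J$, lift $\mu_i$ to a probability measure $N_i$ on $A_J^r\times\{c\}$. For $i\notin J$, set $N_i=0$. With $\omega_K$ as above, let $P_i$ be the normalization of
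\begin{equation}\label{eq:embed}
M_i=N_i+\sum_{K\ni i,\ K\ne J}[\omega_K].
\end{equation}
This profile is full. If $|G|\le k$, an ur-prior for $G$ is obtained by adding to $\sum_{K\ne J}[\omega_K]$ a lift to $A_J^r\times\{c\}$ of a coupling for $G\cap J$; nothing is added if $G\cap J$ is empty. An ur-prior for $I$, conditioned on $Z_J$, would give a coupling of all the $\mu_i$.
\end{proof}

We next turn a sphere in the vocabulary into a counterexample. Each elementary difference uses one trial and acts as a bit shared by the agents who notice it.

\begin{proposition}\label{prop:sphere}
If $\V_J$ satisfies alternative (2) of Lemma \ref{lem:hypertree}, then $J$ carries a $2$-counterexample with at most $|J|$ trials.
\end{proposition}

\begin{proof}
Write $R=R_J$. If some tuple $y\notin R$ has $(y_i,y_j)\in R[ij]$ for all $i\ne j$, the point masses at the $y_i$ form a counterexample with one trial. We may therefore assume that membership in $R$ is determined by pairs of coordinates.

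Take $D_1,\dots,D_r$ as in the lemma, with nerve $\mathcal N$. We first recall laws $\rho_S$ on $\{0,1\}^S$, for $S\in\mathcal N$, that are consistent under marginalization but have no joint extension. If $\mathcal N$ is a cycle, make each bit uniform, and require adjacent bits to differ on one edge and agree on all the others. If $\mathcal N$ is the boundary of a simplex, take the marginals of the signed measure
\[\frac{[\mathbf e_1]+\dots+[\mathbf e_r]-[\mathbf 0]}{r-1},\]
where the $\mathbf e_t$ are the unit vectors. On any $r-1$ coordinates, this is the uniform law on the strings with exactly one $1$. As $r\ge3$, no string in $\{0,1\}^r$ has exactly one $1$ in every set of $r-1$ coordinates.

For each $t$, choose an elementary pair $(a^t(0),a^t(1))$ with difference set $D_t$. Encode $z\in\{0,1\}^r$ as
\[e(z)=(a^1(z_1),\dots,a^r(z_r))\in R^r.\]
Agent $i$'s part $e_i(z)$ determines, and is determined by, the bits in $S_i=\{t:i\in D_t\}$. This set is empty or a face of $\mathcal N$. Let $\mu_i$ be the law of $e_i(z)$ when these bits have law $\rho_{S_i}$. Any two $\mu_i,\mu_j$ have a coupling: glue $\rho_{S_i}$ to $\rho_{S_j}$, set the remaining bits to zero, and apply $e$.

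Suppose that all the $\mu_i$ had a coupling. Under it, each $i\in D_t$ reads a random bit $z_t^i$ from trial $t$, with law $\rho_{\{t\}}$. We claim that these readings agree almost surely.

For distinct $i,j\in D_t$, draw an arrow $i\to j$ if $(a^t(1)_i,a^t(0)_j)\notin R[ij]$. Since $R$ is determined by pairs, the hybrid associated with $S\subseteq D_t$ lies in $R$ exactly when no arrow leaves $S$. The underlying undirected graph on $D_t$ is therefore connected. Otherwise a component and its complement would both have hybrids in $R$, and the pair would not be elementary. If $i\to j$, then $z_t^i\le z_t^j$ almost surely. The two bits have the same law, so they are equal almost surely. Connectedness proves the claim.

The common readings form a random string with marginal $\rho_{S_i}$ on each $S_i$. Every maximal face of $\mathcal N$ is one of the $S_i$, so this is a joint extension of the $\rho_S$, a contradiction.
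\end{proof}

\begin{theorem}\label{thm:main}
For a frame $\F$ with $m$ agents and expressible overlaps, the following are equivalent.
\begin{enumerate}
\item[(a)] The pairwise test is valid on $\F^n$ for all $1\le n\le\infty$.
\item[(b)] The pairwise test is valid on $\F^n$ for some $n$ with $m\le n\le\infty$.
\item[(c)] $H^1(\X)=0$, and $H^q(\langle\W\rangle)=0$ for every $q\ge1$, every closed face $J$, and every $\W\subseteq\V_J$.
\item[(d)] $H^1(\X)=0$, and every closed face has a gluing tree.
\end{enumerate}
For each $m\ge3$, the bound $m$ in (b) cannot be lowered.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Proposition \ref{prop:reduction}(2) gives $H^1(\X)=0$. If the rest of (c) failed for a closed face $J$, Lemma \ref{lem:hypertree} and Proposition \ref{prop:sphere} would give a $2$-counterexample on $J$ with $r\le|J|$ trials. Since $r+m-|J|\le m\le n$, Proposition \ref{prop:reduction}(3) would contradict (b). Thus (b) implies (c).

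Lemmas \ref{lem:hypertree} and \ref{lem:tree} show that (c) implies (d).

Assume (d), and let $T$ be a gluing tree for a closed face $J$. Given laws $\mu_i$ on $Y_i^n$ with pairwise couplings, glue the couplings on the edges of $T$, adding one leaf at a time. Under the resulting law, almost surely every trial satisfies every edge condition, and so lies in $R_J$. This law is a coupling of all the $\mu_i$. Proposition \ref{prop:reduction}(1) now gives (a).

The final assertion is Example \ref{ex:sharp}.
\end{proof}

For the intersection test, neighbors in the tree must in addition be logically independent given what they can both say. Call a binary relation \emph{rectangular} if each connected component of its bipartite graph is complete bipartite.

\begin{corollary}\label{cor:intersection}
Let $\F$ be a finite frame with expressible overlaps. The intersection test is valid on $\F^n$ for all finite $n$ if and only if $H^1(\X)=0$ and every closed face $J$ has a gluing tree for which $R_J[ij]$ is rectangular on each edge $ij$.
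\end{corollary}

\begin{proof}
Assume the condition. The construction of $g$, $w_J$ and $\mu_i$ in Proposition \ref{prop:reduction}(1) needs only the intersection test and $H^1(\X)=0$. On an edge $ij$ of the tree, $R_J[ij]^n$ is rectangular. Each of its components defines an event inside $Z_J$ that belongs to both languages, so $\mu_i$ and $\mu_j$ give the two sides of the component equal mass. Couple them independently within each component, glue along the tree, and finish as before.

Conversely, validity of the intersection test implies validity of the pairwise test, so Theorem \ref{thm:main}(d) holds. Let $T$ be a gluing tree for a closed face $J$, put $R=R_J$, and suppose that $R[ij]$ is not rectangular for some edge $ij$. Choose $a,b\in R$ such that $a_i$ and $b_j$ are connected, but not adjacent, in the graph of $R[ij]$. Removing the edge $ij$ divides $T$ into two sides. Let $y$ equal $a$ on the side of $i$ and $b$ on the side of $j$. The point masses at the $y_l$ have no coupling.

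We claim that $y_l$ and $y_{l'}$ are connected in $R[ll']$ for all $l\ne l'$ in $J$. This is clear if $l,l'$ are on the same side. Otherwise take a path from $a_i$ to $b_j$ in $R[ij]$, and extend each of its vertices to a tuple on its own side of $T$, using an element of $R$. Use $a$ and $b$ at the two ends. Since $T$ is a gluing tree, consecutive extensions combine to elements of $R$. Their coordinates $l$ and $l'$ give the required path.

Now form the full profile \eqref{eq:embed} from these point masses, with $r=1$ and $n=m$. Any event shared by $l,l'\in J$ meets $A_J\times\{c\}$ in a set corresponding to a union of components of $R[ll']$. By the claim, $M_l$ and $M_{l'}$ agree on it. They also agree on shared events if $l$ or $l'$ is outside $J$, because such events miss $Z_J$. The profile thus passes the intersection test and has no ur-prior, a contradiction.
\end{proof}

\section{Testing larger groups}\label{sec:k}

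Fix a closed face $J$ and write $R=R_J$.

\begin{definition}[Cuts and width]
A \emph{cut} of $G\subseteq J$ is a partition $G=G_1\sqcup\{i\}\sqcup G_2$, with $G_1,G_2$ nonempty, that has the following property: whenever $a,b\in R[G]$ and $a_i=b_i$, the tuple equal to $a$ on $G_1\cup\{i\}$ and to $b$ on $G_2$ lies in $R[G]$. Its \emph{sides} are $G_1\cup\{i\}$ and $G_2\cup\{i\}$. Recursively, $G$ has \emph{width at most $k$} if $|G|\le k$ or if it has a cut both of whose sides have width at most $k$.
\end{definition}

Across a cut, agent $i$ can express every logical connection between the two sides. Consequently, if laws on $R[G_1\cup\{i\}]^n$ and $R[G_2\cup\{i\}]^n$ have the same $i$th marginal, gluing them gives a law on $R[G]^n$. The next result shows that a group without a cut can have a disagreement that involves every one of its members.

\begin{proposition}\label{prop:nocut}
Suppose that $G\subseteq J$ has $s\ge3$ members and no cut. Then $G$ carries an $(s-1)$-counterexample with at most $s(s-1)2^{s-1}$ trials.
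\end{proposition}

\begin{proof}
Fix $i\in G$. For each ordered partition $(G_1,G_2)$ of $G\setminus\{i\}$ into nonempty sets, choose $a,b\in R[G]$ witnessing that it is not a cut. Listing the chosen $a$'s and the chosen $b$'s gives two strings $u^i(0),u^i(1)\in R[G]^N$, where $N=2^{s-1}-2$. They have the same $i$th part, and they satisfy:
\begin{quote}
$(*)$ If $y\in R[G]^N$ has $y_i=u^i(0)_i$ and $y_l=u^i(\epsilon_l)_l$ for all $l\ne i$, then the bits $\epsilon_l$ are all equal.
\end{quote}
Indeed, otherwise the trial indexed by $G_1=\{l:\epsilon_l=0\}$ and $G_2=\{l:\epsilon_l=1\}$ would contain a tuple outside $R[G]$. We have thus built a bit that is hidden from $i$ and shared by everyone else.

Consider arrays $z=(z_{ij})$ of bits, indexed by ordered pairs of distinct members of $G$. Encode $z$ by concatenating the blocks $u^i(z_{ij})$, obtaining $e(z)\in R[G]^{s(s-1)N}$. Agent $l$'s part $e_l(z)$ does not depend on row $l$. Choose bits $\beta_l$ with odd sum. Let $E_l$ be the nonempty set of assignments to the rows other than $l$ for which each of these rows has even sum and column $l$ has parity $\beta_l$. Let $\mu_l$ be the image under $e_l$ of the uniform law on $E_l$.

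Omit an agent $f$, and choose $z$ uniformly among the arrays with all rows even and with column $l$ of parity $\beta_l$ for every $l\ne f$. For $l\ne f$, each element of $E_l$ extends to exactly one such array: the column conditions determine $z_{lj}$ for $j\ne l,f$, and the row condition determines $z_{lf}$. Hence $e_l(z)$ has law $\mu_l$ for each $l\ne f$. This gives a coupling for $G\setminus\{f\}$.

A coupling for $G$ would give a string $y$ of elements of $R[G]$ with $y_l=e_l(z^l)$ for some $z^l\in E_l$, for every $l$. By $(*)$, the bit $z_{ij}^l$ is the same for all $l\ne i$. These common values form an array with every row even and with column $l$ of parity $\beta_l$ for every $l$. Its total sum is then both even and odd.
\end{proof}

\begin{theorem}\label{thm:k}
Let $\F$ be a frame with $m$ agents and expressible overlaps, and let $k\ge2$. The $k$-test is valid on $\F^n$ for all $1\le n\le\infty$ if and only if $\X$ satisfies $(H_k)$ and every closed face $J$ has width at most $k$ with respect to $R_J$. If this condition fails, the test is invalid for every $n\ge m^22^m$.
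\end{theorem}

\begin{proof}
Suppose that the condition holds. Gluing across cuts shows, by induction, that couplings for all groups of size at most $k$ yield a coupling for any group of width at most $k$. Proposition \ref{prop:reduction}(1) then gives validity.

For the converse, by parts (2) and (3) of that proposition it suffices to prove the following: if $G\subseteq J$ does not have width at most $k$, then it carries a $k$-counterexample with at most $m(m-1)2^{m-1}$ trials. We use induction on $|G|$, noting that $|G|>k$.

If $G$ has no cut, apply Proposition \ref{prop:nocut}. Otherwise choose a cut. One of its sides, say $G_1\cup\{i\}$, does not have width at most $k$, and so carries a counterexample $(\mu_l)$ with $r$ trials, within the required bound. Lift $\mu_i$ to a finitely supported law $\rho$ on $R[G_2\cup\{i\}]^r$, and define $\mu_l$ for $l\in G_2$ to be its marginals. The enlarged family still has no coupling.

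Let $H\subseteq G$ have at most $k$ members. If $H$ misses $G_2$, it has a coupling by assumption. Otherwise $(H\cap G_1)\cup\{i\}$ has at most $k$ members, so it has a coupling. Lift that coupling to $R[G_1\cup\{i\}]^r$ and glue it to $\rho$. Projecting the result to $H$ gives a coupling for $H$.
\end{proof}

\begin{remark}
These counterexamples are logical contradictions as well as probabilistic ones. When all $A_i$ equal $\Omega$ and the condition fails, the proof gives a profile in which every $k$ agents have an ur-prior, while the agents are individually certain of events with empty intersection.
\end{remark}

\section{Universality for a single trial}\label{sec:universal}

We now consider finite frames, with no assumption on overlaps. A profile is \emph{positive} if each agent gives positive probability to every nonempty event of her language.

Let $\K$ be the complex whose faces are the nonempty sets of states that are all one-point events for some single agent. For a positive profile that passes the intersection test, the odds
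\[r(a,b)=P_i(\{a\})/P_i(\{b\})\]
do not depend on the agent $i$ used to compute them. They form a multiplicative cocycle on $\K$. We call its class in $H^1(\K,\R_{>0})$ the \emph{obstruction class} of the profile. If $P$ is an ur-prior, then $r(a,b)=P(\{a\})/P(\{b\})$, so the class is trivial. When all agents distinguish all their states, the nerve theorem gives $\K\simeq\X$, and we are back in the setting of \cite{BMTT}.

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the truth of an existential sentence over the ordered field of reals, and that $\forall\R$ consists of their complements. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\R$-complete; see \cite{SS}. Write $\mathbf 1=(1,\dots,1)$.

\begin{theorem}\label{thm:universal}
Let $d\ge1$, and let $S\subseteq\R_{>0}^d$ be semialgebraic over $\mathbb Q$. There are a finite frame, with at most three atoms in each language, and an isomorphism $H^1(\K,\R_{>0})\cong\R_{>0}^d$ such that:
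\begin{enumerate}
\item a positive profile passes the pairwise test if and only if it passes the intersection test;
\item a positive profile passing these tests has an ur-prior if and only if its class is $\mathbf 1$;
\item the classes of the positive profiles passing these tests form exactly $S\cup\{\mathbf 1\}$.
\end{enumerate}
For either test, it is $\forall\R$-complete to decide, from lists of the states and atoms of a finite frame, whether every positive profile that passes the test has an ur-prior.
\end{theorem}

\begin{proof}
\emph{Step 1: a normal form.} We construct a finite system of equations
\begin{equation}\label{eq:square}
\sum_{p\in E}\bigl(t^{a(p,E)}-t^{b(p,E)}\bigr)\xi_p=0
\end{equation}
with the following properties. The exponents lie in $\mathbb Z_{\ge0}^d$. Each equation has a set $E$ of four variables, and two equations share at most one variable. For $t\in\R_{>0}^d$, a positive solution $\xi$ exists exactly when $t\in S\cup\{\mathbf 1\}$.

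Write $S$ as a conjunction of clauses of the form
\[q(t)=0\quad\text{or}\quad f_1(t)>0\quad\text{or}\quad\cdots\quad\text{or}\quad f_h(t)>0,\]
with integer polynomials, allowing $q=1$ and $h=0$. Such a clause holds exactly when
\[q(t)\bigl(f_1(t)\xi_1+\dots+f_h(t)\xi_h-\xi_0\bigr)=0\]
has a positive solution. Use separate variables for different clauses. Expand each equation, move the negative terms to the other side, and add one new variable to both sides so that neither is empty. By naming the terms and partial sums with new positive variables, we reduce to equations of the forms $\xi'=t^a\xi$ and $\xi+\xi'=\xi''$. Integer coefficients are built by repeated doubling. Next replace each occurrence of a variable by a new copy, with an equation setting the copy equal to the original. Now the variables within an equation are distinct, and two equations share at most one.

For each $j\le d$, take a disjoint copy of this system and multiply its equations by $t_j-1$. Every coefficient becomes a difference of two monomials. Pad each equation to four variables, using new variables with coefficient $1-1$. The $j$th copy is solvable exactly when $t_j=1$ or $t\in S$, so the combined system is as required.

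\emph{Step 2: the frame.} The notation $(B\mid B'\mid B'')$ will denote an agent with these atoms and with their union as her evidence, and similarly for two atoms.

Take one state for each variable. Arrange the four variables of each equation in a $2\times2$ table, whose rows and columns we call \emph{lines}. For this equation add a state $v$ and a state $u_L$ for each line $L$. Add the agents
\[(p\mid p'\mid u_L)\quad\text{and}\quad(L\mid u_L\mid v)\qquad\text{for each line }L=\{p,p'\},\]
and the two \emph{table agents}
\[(\text{first row}\mid\text{second row}\mid v),\qquad(\text{first column}\mid\text{second column}\mid v).\]
For $p\in L$, put $c(p,L)=a(p,E)$ if $L$ is a row and $c(p,L)=b(p,E)$ if $L$ is a column.

Add a root state $o$, and join it by an edge to every state introduced so far. Add also $d$ cycles of length three through $o$, each using two new states. Call the resulting graph $\Gamma$, orient its $d$ cycles, and add an agent $(w\mid w')$ for each edge $ww'$ of $\Gamma$.

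Finally, for every line $L$ and $p\in L$, we attach disks along two kinds of closed walk:
\begin{itemize}
\item the walk $o,u_L,v,o$, once for each $L$;
\item the walk $o,p,u_L,o$, followed by $c(p,L)_j$ backward traversals of the $j$th cycle, for each $j$.
\end{itemize}
To attach a disk along a walk $(w_h)_{h\in\mathbb Z/N}$, add new states $y_h$ and $y_*$, and the agents
\[(w_h\mid w_{h+1}\mid y_h),\qquad(w_{h+1}\mid y_h\mid y_{h+1}),\qquad(y_h\mid y_{h+1}\mid y_*).\]

The complex $\K$ is obtained from $\Gamma$ by adding each edge $u_Lv$ or $pu_L$ together with a disk whose boundary traverses it exactly once, and then each edge $pp'$ together with the triangle $pp'u_L$. The edges $pp'$ are distinct because two equations share at most one variable. Thus $\K$ deformation retracts to $\Gamma$. The products $t_j$ of a cocycle around the $d$ cycles give an isomorphism $H^1(\K,\R_{>0})\cong\R_{>0}^d$.

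\emph{Step 3: from profiles to solutions.} Take a positive profile that passes the intersection test and has class $t$. Put $\xi_w=r(w,o)$ for every state $w$ of the form $p$, $u_L$ or $v$. The disks give
\begin{equation}\label{eq:odds}
r(u_L,v)=\frac{\xi_{u_L}}{\xi_v},\qquad r(p,u_L)=\frac{t^{c(p,L)}\xi_p}{\xi_{u_L}}.
\end{equation}
The agents $(p\mid p'\mid u_L)$ and $(L\mid u_L\mid v)$ share the events $L$ and $\{u_L\}$. The second agent's odds of $L$ against $v$ are therefore
\begin{equation}\label{eq:line}
\frac1{\xi_v}\sum_{p\in L}t^{c(p,L)}\xi_p.
\end{equation}
The table agent having $L$ as an atom must give the same odds. The two table agents share $E$ and $\{v\}$, so the sum of \eqref{eq:line} over the rows equals its sum over the columns. This is \eqref{eq:square}, and hence $t\in S\cup\{\mathbf 1\}$.

If $t=\mathbf 1$, then $r$ is a coboundary. Thus $\xi$ extends to all states so that $r(w,w')=\xi_w/\xi_{w'}$ on every edge of $\K$. By this identity and \eqref{eq:line}, the measure with masses $\xi_w$ is an ur-prior. We have already seen that an ur-prior forces $t=\mathbf 1$.

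\emph{Step 4: from solutions to pairwise compatible profiles.} Let $\xi$ be a positive solution of the system at $t$. Choose a cocycle $r$ in the class $t$ with $r(p,o)=\xi_p$ for each variable $p$; this can be arranged by multiplying by a coboundary. Define $\xi_{u_L}$ and $\xi_v$ as in Step 3, so that \eqref{eq:odds} holds. Call an agent \emph{sharp} if all her atoms are single states. Give the sharp agents the odds $r$, and give the other agents the odds in \eqref{eq:odds} and \eqref{eq:line}. This defines a positive profile. By Step 3, every positive profile that passes the intersection test has this form. To finish the proof of (1)--(3), it suffices to check that every such profile passes the pairwise test.

Two sharp agents have the same odds on their overlap, so they are compatible. Two agents whose evidence sets share at most one state are also compatible: spread each credence positively over the states, and rescale to match at the shared state. In every other case one agent is non-sharp and belongs to some equation. The other belongs to the same equation, or is a disk agent containing one of its edges $pu_L$ or $u_Lv$. Each such agent is of \emph{row type} or \emph{column type}, according to the lines that define her. There are three cases.

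If both agents have row type, give each $p\in E$ mass $t^{a(p,E)}\xi_p$, and give $u_L$ and $v$ the masses $\xi_{u_L}$ and $\xi_v$. If one of them is a disk agent, assign a mass to her third state using $r$. This is an ur-prior for the pair. Two agents of column type are treated in the same way, using $b(p,E)$.

If both agents are non-sharp, choose a positive $2\times2$ table whose sum along each line $L$ is $\sum_{p\in L}t^{c(p,L)}\xi_p$. Such a table exists because the row total equals the column total, by \eqref{eq:square}. Together with the masses $\xi_{u_L}$ and $\xi_v$, it is an ur-prior for the pair.

Otherwise the agents have opposite types, exactly one is sharp, and they share at least two states. They must be $(p\mid p'\mid u_L)$ and the table agent of the opposite type. The states $p,p'$ lie in different two-point atoms of the table agent. Give $p,p',u_L$ sufficiently small masses in the prescribed ratios. Put the remaining mass of each of those two atoms on its other state, and give $v$ its prescribed mass. This is again an ur-prior for the pair.

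\emph{Step 5: complexity.} Given an integer polynomial $f$ of degree at most four in $h\ge1$ variables, apply the construction to
\[S=\{t\in\R_{>0}^{2h}:f(t_1-t_2,\dots,t_{2h-1}-t_{2h})=0\}.\]
There is one clause, and all degrees are bounded, so the frame is computed in polynomial time. The set $S$ is empty if $f$ has no real zero, and infinite otherwise. By (1)--(3), either test guarantees an ur-prior for positive profiles exactly when $f$ has no real zero. This proves $\forall\R$-hardness.

Conversely, the failure of a test is expressed by an existential sentence of polynomial size. Quantify over a positive profile and over the ur-priors for pairs, or over the constants in the intersection test. For a fixed profile, an ur-prior for $I$ exists exactly when the linear system
\[P\ge0,\qquad\lambda_i\ge1,\qquad P(B)=\lambda_iP_i(B)\quad\text{for each atom $B$ of each }\Sigma_i\]
is feasible. By Farkas' lemma, its infeasibility is also an existential condition. The problem therefore lies in $\forall\R$.
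\end{proof}

In particular, unless $\mathrm P=\exists\R$, the unrestricted one-trial problem has no criterion that can be checked in polynomial time. This excludes any criterion given by the vanishing of cohomology groups of a complex that can be listed in polynomial time.

\section{Directions for future work}\label{sec:future}

Two intermediate cases are not settled here. For one trial with expressible overlaps, Theorem \ref{thm:main} gives a sufficient condition, and Example \ref{ex:perfect} shows that a necessary and sufficient one would have to account for perfect graphs. For repeated trials with inexpressible overlaps, we do not know whether the validity of the pairwise test is decidable. The proof of Theorem \ref{thm:universal} concerns only one trial, so a simple criterion remains possible.

Our agents may also hold arbitrary credences about a sequence of trials. In the theory of inductive inference it is natural to require exchangeability. Averaging over permutations shows that, for finitely many trials, our condition gives exchangeable ur-priors for exchangeable full profiles that pass the test. Our counterexamples, however, assign different roles to different trials. It would be interesting to know which obstructions survive when the agents are not allowed to do so.

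\end{document}
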